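# Critical Transient Dissipation in Random Information Ratchets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besides the steady heat required by the Information-Processing Second Law, a ratchet that rewrites a tape incurs a one-time cost set by its internal structure. How large is this transient dissipation when the ratchet was not designed to avoid it? We answer this for a deterministic $n$-state ratchet that reads independent, identically distributed symbols and is drawn uniformly from those in which each input symbol permutes the states. The mean minimal transient dissipation stays bounded as $n$ grows, unless the input entropy equals the logarithm of the output alphabet size. At that threshold it diverges as $\frac13 k_BT\ln n$ for biased inputs and as $\frac12 k_BT\ln n$ for unbiased ones. For biased inputs we obtain the exact scaling function across the critical window. With probability tending to one, no other implementation of the same input–output statistics has a lower cost.

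---

***Introduction.*** An information reservoir lets a device exchange heat for disorder in a tape of symbols. Autonomous Maxwellian demons run on this exchange [1], and the Information-Processing Second Law (IPSL) limits their steady operation through the tape's change in entropy rate. That limit ignores how the device is built. Boyd, Mandal, Riechers, and Crutchfield found the next term in the heat bound, a *transient dissipation* that does depend on the device's states [2]. They also showed that a retrodictive generator removes this term when only the output pattern is prescribed.

Later work pursued the theme of good design. It related retrodiction to the cost of local operation [3], approached zero dissipation with finite delay buffers [4], and compared classical and quantum memories [5, 6]. For an $n$-state ratchet about which nothing else is known, the general bounds leave the transient cost anywhere between $0$ and $k_BT\ln n$. Where does a typical ratchet fall?

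Random ensembles have been used to study prediction by sensors [7] and predictive information in Markov models [8]. Closest to the present work, Gerbino *et al.* [9] analyzed an observer tracking a path on an infinite tree, a setting also treated in Ref. [10]. They found a transition in the observer's entropy and described its critical growth by a Brownian motion with one reflecting wall. Transient dissipation poses a different problem. The graph is finite and its edges are reused forever. The cost also compares what the infinite past and the infinite future reveal about the same state.

This Letter first shows that the cost is bounded except at a single threshold; see Eq. (3). It then derives the divergence there, Eqs. (5) and (7), and the scaling function around it, Eq. (4). Finally, it shows that changing the implementation does not help. Proofs are in the Supplementary Materials.

***Random Ratchets.*** A ratchet has $n$ states, reads one of $k\ge2$ input symbols, and writes one of $m\ge2$ output symbols. It evolves by
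$$X_{t+1}=\tau_{Y_t}(X_t),\qquad Y'_t=\lambda(X_t,Y_t).$$
We draw the $k$ permutations $\tau_y$ and the $nk$ labels $\lambda(x,y)$ uniformly and independently, and then keep them fixed. The inputs $Y_t$ are independent and identically distributed (IID), with a law $p$ that gives every symbol positive probability. The initial state is uniform and independent of the input, so the process is stationary.

With logarithms in base 2, put
$$L=\log n,\qquad c=\log m,\qquad h=H[Y_0],\qquad \sigma^2=\operatorname{Var}[-\log p(Y_0)].$$
Let $\overleftarrow Y'$ and $\overrightarrow Y'$ be the output past and future, and let $\mathbf E'=I[\overleftarrow Y';\overrightarrow Y']$ be the output's excess entropy. For IID input, Eqs. (5) and (6) of Ref. [2] give the minimal implementation cost and minimal transient dissipation:
$$\mathcal I\equiv\frac{\langle Q^{\rm impl}\rangle_{\min}}{k_BT\ln2}=I[X_0;\overleftarrow Y'],\qquad \mathcal Q\equiv\frac{\langle Q^{\rm tran}\rangle_{\min}}{k_BT\ln2}=\mathcal I-\mathbf E'. \tag{1}$$
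Equivalently, $\mathcal Q=I[X_0;\overleftarrow Y'\mid\overrightarrow Y']$, the presentation crypticity of Ref. [11]. Our results concern these Second Law bounds, and we make no claim about protocols that attain them.

Entropies are always computed for a fixed ratchet, so they are random variables over the ensemble. We write $\mathbb E$ for the average over both ratchet and trajectory. The notation $F=f+O_1(g)$ means $\mathbb E|F-f|=O(g)$ as $n\to\infty$, with $k$ and $m$ fixed.

***A Threshold for Transient Dissipation.*** For every fixed $p$, the output entropy rate satisfies
$$h'\to\min\{h,c\}\quad\text{in mean}. \tag{2}$$
The asymptotic IPSL cost $h-h'$ therefore has only a kink at $h=c$. On either side of the kink, a large memory adds little to the transient.

**Theorem 1.** *Fix $p$ with $h\ne c$. Then*
$$\mathcal Q=O_1(1),\qquad \mathcal I=\begin{cases}L+O_1(1),&h<c,\\ O_1(1),&h>c.\end{cases} \tag{3}$$

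The two phases are cheap for opposite reasons. Below threshold the state is strongly correlated with the output past, but the output future reveals nearly all of that information again. Above threshold the state is nearly independent of the output past.

***Critical Ratchets.*** At threshold both mechanisms fail. Consider first biased inputs, for which $h=c$ requires $k>m$. An example is the ternary source $p\approx(0.773,0.1135,0.1135)$ written onto a binary tape.

**Theorem 2.** *Let $p_*$ be a positive, nonuniform law with entropy $c$. Suppose $p\to p_*$ as $n\to\infty$, with $2(h-c)L/\sigma^2\to z\in\mathbb R$. Then, in mean,*
$$\frac{\mathcal Q}{L}\to\frac{\sinh z-z}{z(\cosh z-1)},\qquad \frac{\mathcal I}{L}\to\frac1z-\frac1{e^z-1}, \tag{4}$$
*with both expressions extended continuously to $z=0$. For $p=p_*$,*
$$\mathcal Q=\tfrac13L+O_1(\log^5L),\qquad \mathcal I=\tfrac12L+O_1(\log^5L),\qquad \mathbf E'=\tfrac16L+O_1(\log^5L). \tag{5}$$

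The limits depend on the alphabets and the input law only through $z$. The dissipation is even in $z$, although the implementation cost falls monotonically from $L$ to $0$. The tails of the scaling function correspond to $\mathcal Q\approx\sigma^2/(2|h-c|)$, the same form found for the observer's entropy on the tree [9].

The proof shows that a random ratchet behaves like a buffer holding at most $L$ bits. Each input deposits its surprisal and each output removes $c$ bits, as in the buffering of variable-length codes [12]. The backlog obeys
$$U_{t+1}=\min\{L,\max\{0,\;U_t-\log p(Y_t)-c\}\}. \tag{6}$$
The stationary backlog $U$ measures what the output past leaves unknown about the state. An independent copy $V$ does the same for the output future. To leading order,
$$\mathcal I=\mathbb E[L-U],\qquad \mathbf E'=\mathbb E(L-U-V)^+,\qquad \mathcal Q=\mathbb E\min\{V,L-U\}.$$
At threshold $U$ and $V$ are asymptotically uniform on $[0,L]$, which gives the three fractions in Eq. (5).

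For an unbiased input the surprisal does not fluctuate, and the answer changes.

**Theorem 3.** *If $k=m$ and $p$ is uniform, then*
$$\mathcal Q=\tfrac12L+O_1(\log L),\qquad \mathcal I=\tfrac12L+O_1(\log L),\qquad \mathbf E'=O_1(\log L). \tag{7}$$

Here the paths consistent with the output resemble a critical branching process. Their number grows linearly in time until, after about $\sqrt n$ steps, they begin to merge. The output then has almost no excess entropy, yet half of the ratchet's memory is correlated with its past.

Theorems 1–3 also cover ratchets in which part of each input letter is thermal noise rather than a tape symbol, since Eq. (1) involves only states and outputs. In that case $h$ includes the entropy of the noise.

***Alternative Implementations.*** Reference [2] proposes lowering the cost by changing the ratchet's states while preserving its computation. For a typical computation in our ensemble, this gains nothing.

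**Theorem 4.** *Suppose the whole input letter is on the tape. With probability tending to one, the random ratchet minimizes both $\mathcal I$ and $\mathcal Q$ among all stationary, nonanticipatory ratchets with the same joint input–output law. The competitors may be stochastic and may have any number of states.*

This is consistent with the zero cost of retrodictive generators, which must reproduce the output law alone.

In summary, for random permutation ratchets with IID input, the transient cost is bounded in both phases and is a universal fraction of the memory at the boundary between them. It thus peaks where the input exactly fills the output tape and the asymptotic cost tends to zero. We have not treated correlated inputs, state updates that are not permutations, or the crossover from $\frac13$ to $\frac12$ as $\sigma\to0$.

---

# Supplementary Materials

Throughout, $n$ is sufficiently large, $Y_{0:N}=Y_0\cdots Y_{N-1}$, and $\kappa$ denotes a positive constant that may change between occurrences. The symbols $\mathbb E_\omega$ and $\Pr_\omega$ refer to a fixed ratchet $\omega$.

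## Bounds from Finite Windows

For $a,b\in\{0,1\}$, the *record* $R_{ab}$ consists of $Y'_{0:N}$, together with $X_0$ if $a=1$ and $X_N$ if $b=1$. Write $H_{ab}=H_{ab}(N)=H[R_{ab}]$.

Each state shields what precedes it from what follows it. Truncating a semi-infinite output therefore lowers a mutual information, while replacing its remote part by the boundary state raises it. This is Birch's bracketing idea [13], and it gives
$$L+H_{00}-H_{01}\le\mathcal I\le L+H_{10}-H_{11}, \tag{S1}$$
$$2H_{00}(N)-H_{00}(2N)\le\mathbf E'\le H_{10}(N)+H_{01}(N)-H_{11}(2N). \tag{S2}$$
Since $\mathcal Q=I[X_0;\overleftarrow Y'\mid\overrightarrow Y']\le H[X_0\mid Y'_{0:N}]$,
$$0\le\mathcal Q\le\min\{\mathcal I,\;H_{10}-H_{00}\}. \tag{S3}$$
We also use
$$H_{10}-L\le Nh'\le\min\{H_{00},\;H_{11}-L\}. \tag{S4}$$
The left inequality is $H[Y'_{0:N}\mid X_0]\le H[Y'_{0:N}\mid\overleftarrow Y']$. The right one follows from subadditivity of $H_{00}$ and from $H[Y'_{0:jN}\mid X_0]\le jH[Y'_{0:N},X_N\mid X_0]$, on letting $j\to\infty$.

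## A Spin Chain for Block Entropies

Put $\xi_t=-\log p(Y_t)-c$. For a word $s\in\{0,1\}^N$, let $J$ be the number of maximal blocks of ones in the padded word $a\,s\,b$. Define
$$C_{ab}(s)=LJ+Nc+\sum_ts_t\xi_t,\qquad M_{ab}=\min_sC_{ab}(s),\qquad \mathcal Z_{ab}=\sum_s2^{-C_{ab}(s)}.$$
These depend only on the inputs. Let $M^\pm_{ab}$ be the minimum with $L$ replaced by $L\pm2\log(N+1)$. The construction borrows from the error-event analysis of random trellis codes [14] and from minimal cuts in random tensor networks [15].

A padded word is determined by its switches. It has at most $2J$ of them, among $N+1$ possible positions. Hence
$$\sum_s(N+1)^{-2J}\le\Big(1+\frac1{N+1}\Big)^{N+1}\le e,\qquad\text{so}\qquad \mathcal Z_{ab}\le e\,2^{-M^-_{ab}}. \tag{S5}$$

**Lemma 1.** *For every ratchet, $H_{ab}\le\mathbb EM^+_{ab}+\log e$.*

*Proof.* For any $s$, the record is determined by the state at the start of each block of ones, the inputs where $s_t=1$, and the outputs where $s_t=0$. Give such a description the weight
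$$(N+1)^{-2J}\,n^{-J}\prod_{s_t=1}p(Y_t)\prod_{s_t=0}m^{-1}.$$
By Eq. (S5), all descriptions together have weight at most $e$. The actual record has a description of weight $2^{-M^+_{ab}}$. Gibbs' inequality finishes the proof. ∎

For the converse, call a path *simple* if its states are distinct. Fix an integer $r$. Call a trajectory of length $N$ *good* if it is simple and no word of length $r$ occurs at two positions of its output. Denote this event by $G_N$, and put $n'=n-2N$.

An unexposed edge has a uniform label and, independently, a target uniform on at least $n'$ states, provided at most $2N$ edges have been exposed. Thus
$$\Pr(\text{not simple})\le N^2/n',\qquad \Pr(\text{simple but not good})\le N^2m^{-r}. \tag{S6}$$

Let $W_{ab}$ be the probability, for the given ratchet, that an independent second run is simple and has the same record as the actual run. We call the second run the *rival*.

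**Lemma 2.** *Put $\Gamma=r\max\{1,m\max_yp(y)\}^r$ and $K=(n/n')^{N+1}(1+N\Gamma/n')^N$. Conditionally on any good trajectory, the mean of $W_{ab}$ is at most $K\mathcal Z_{ab}$.*

*Proof.* The conditioning exposes the actual edges $e_u=(X_u,Y_u)$ with their labels and targets, and nothing else. Call the rival's step at time $t$

- *locked* if it uses $e_t$;
- *shifted* if it uses $e_u$ with $u\ne t$;
- *free* otherwise.

A *plan* specifies which steps are free and which edge every other step uses. The actual path is simple, so a maximal run of nonfree steps follows consecutive edges and is entirely locked or entirely shifted. If the outputs match, a shifted run has length less than $r$, because the trajectory is good.

Expose the rival step by step. Since it must be simple, each free step uses an unexposed edge. The probability that it follows a given plan and matches the record is at most the product of the following factors:

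- $p(Y_u)$ for each step along $e_u$;
- $1/m$ for the label of each free step;
- $1/n'$ for each free step whose target is prescribed;
- $1/n$ if the initial state is prescribed.

Let $s$ indicate the locked steps. Each block of ones in $a\,s\,b$ prescribes one state, namely the initial state or the target of the preceding free step. This includes a block consisting only of $b=1$, because the only actual edge into $X_N$ is $e_{N-1}$. Each shifted run prescribes one further state. The product is therefore at most
$$(n/n')^{N+1}\,2^{-C_{ab}(s)}\prod_{\text{shifted runs}}\Big(\frac1{n'}\prod_{e_u\text{ in the run}}m\,p(Y_u)\Big).$$
A shifted run starting at a given time has at most $N$ possible first edges and fewer than $r$ possible lengths. Summing over shifted runs contributes at most $(1+N\Gamma/n')^N$. Summing over $s$ gives the claim. ∎

Adding to the record the indicator that the trajectory is simple raises its entropy by at most one bit. Hence $H_{ab}+1\ge\mathbb E_\omega[-\log W_{ab};G_N]$. Apply Jensen's inequality conditionally on the trajectory, and use $-\log\mathcal Z_{ab}\le2L+Nc$. This gives
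$$\mathbb EH_{ab}\ge-\mathbb E\log\mathcal Z_{ab}-\log K-1-(2L+Nc)\Pr(G_N^c).$$
For $L\le N\le L^3$, take $r=\lceil4\log_mN\rceil$. Then $K\to1$ and $\Pr(G_N^c)=O(N^{-2})$, uniformly in $p$. Therefore
$$\mathbb EH_{ab}\ge-\mathbb E\log\mathcal Z_{ab}-2\ge\mathbb EM^-_{ab}-4. \tag{S7}$$

## Costs Away from Threshold

In this section $p$ is fixed and $N=\lceil L^2\rceil$.

*Proof of Eq. (2).* Always $h'\le\min\{h,c\}$. Divide time into windows of $w=\lfloor\sqrt L\rfloor$ steps. A window on which $s$ is constant contributes at least $\min\{0,\sum\xi_t\}$ to $\sum s_t\xi_t$. At most $2J$ windows are not constant. Each of these falls short of that bound by $O(w)$, which the cost of the $J$ blocks outweighs. By the law of large numbers,
$$\mathbb EM^-_{00}/N\ge c+\min\{0,h-c\}-o(1).$$
Now use Eq. (S7) and $Nh'\ge H_{00}-L$, which follows from Eq. (S4). ∎

*Proof of Theorem 1.* Suppose $h<c$. Choose $\alpha\in(0,1]$ with $\rho=\mathbb E2^{\alpha\xi_0}<1$, and set
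$$\Theta=n\,2^{Nc+\sum_t\xi_t}\mathcal Z_{00}=\sum_sn^{1-J}\,2^{\sum_t(1-s_t)\xi_t}.$$
A word with $j\ge1$ blocks of ones is determined by the lengths of its $j+1$ stretches of zeros, the outer two possibly empty, and the lengths of its first $j-1$ blocks. Subadditivity of $x\mapsto x^\alpha$ gives
$$\mathbb E\Theta^\alpha\le n^\alpha\rho^N+\frac1{(1-\rho)^2}\sum_{j\ge1}\Big(\frac{Nn^{-\alpha}}{1-\rho}\Big)^{j-1}=O(1).$$
So $\mathbb E\log\Theta\le O(1)$, and Eq. (S7) yields $\mathbb EH_{00}\ge L+Nh-O(1)$. The inputs and either endpoint determine the trajectory, so $H_{10},H_{01}\le L+Nh$. Equations (S1) and (S3) now bound the means of the nonnegative quantities $L-\mathcal I$ and $\mathcal Q$.

Suppose $h>c$. Choose $\alpha\in(0,1]$ with $\rho=\mathbb E2^{-\alpha\xi_0}<1$, and set $\Theta=n^22^{Nc}\mathcal Z_{11}$. Here $J-1$ counts the blocks of zeros. The same estimate therefore holds with zeros and ones exchanged, and $\mathbb EH_{11}\ge2L+Nc-O(1)$. Since $H_{10}\le L+Nc$, Eqs. (S1) and (S3) give $\mathbb E\mathcal Q\le\mathbb E\mathcal I=O(1)$. ∎

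## Biased Inputs at Threshold

We prove Theorem 2, taking $N=\lceil L^2\log^2L\rceil$. The $\xi_t$ are uniformly bounded, have mean $O(1/L)$, and have variance bounded away from zero.

**Entropies follow the minimal cost.** Let $J^-$ count the blocks of a word attaining $M^-_{ab}$. Then
$$M^-_{ab}\le M_{ab}\le M^+_{ab}\le M^-_{ab}+4J^-\log(N+1).$$
Every block that contains no padding symbol has $\sum\xi_t\le-L+2\log(N+1)$, since otherwise erasing it would lower the cost. By Hoeffding's inequality, a given interval of at most $L^2/\log^2L$ steps has so low a sum with probability at most $e^{-\kappa\log^2L}$. A union bound over intervals, together with $J^-\le N+1$, gives $\mathbb EJ^-=O(\log^4L)$.

Lemma 1 thus bounds $H_{ab}$ above by $\mathbb EM_{ab}+O(\log^5L)$ for every ratchet. Equation (S7) bounds its mean below with the same accuracy. Together they imply
$$H_{ab}=\mathbb EM_{ab}+O_1(\log^5L). \tag{S8}$$
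The same argument applies at horizon $2N$.

**The minimal cost is a buffer.** Consider adjacent windows 1 and 2. Inserting a padding symbol between them never lowers the number of blocks, and copying a neighbor preserves that number. Hence
$$M^{12}_{ab}=\min\{M^1_{a0}+M^2_{0b},\;M^1_{a1}+M^2_{1b}-L\}. \tag{S9}$$
Let $U_t=M_{a1}-M_{a0}$ for the window of the first $t$ steps, so that $U_0=(1-a)L$. For a single step,
$$M_{00}=c,\qquad M_{01}=M_{10}=c+L+\min\{0,\xi\},\qquad M_{11}=c+L+\xi.$$
Substituting these for window 2 in Eq. (S9) gives Eq. (6), by induction on $t$.

The cost is symmetric under time reversal. For two windows of length $N$, the variable $V_N=M^2_{1b}-M^2_{0b}$ is therefore an independent copy of the buffer, started from $(1-b)L$. Equation (S9) becomes
$$M^1_{a0}+M^2_{0b}-M^{12}_{ab}=(L-U_N-V_N)^+.$$
By Eq. (S8), up to errors $O_1(\log^5L)$, the two sides of Eq. (S1) equal $L-\mathbb EU_N$ and the two sides of Eq. (S2) equal $\mathbb E(L-U_N-V_N)^+$. The lower bounds use buffers that start full, and the upper bounds use buffers that start empty.

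**The buffer forgets its start.** We use the duality between reflection and absorption [16]. Fix $0<x\le L$ and put $S_j=\xi_{N-1}+\dots+\xi_{N-j}$. By Eq. (6), $U_N\ge x$ exactly when $U_{N-1}\ge x-S_1$. Iterate this equivalence. If the walk $S_j$ leaves $[x-L,x)$ within $N$ steps, then $U_N\ge x$ exactly when it first leaves at the top, whatever $U_0$ is.

By the central limit theorem, each stretch of $\lceil L^2\rceil$ steps moves the walk by more than $L$ with probability at least $\kappa$. So the walk leaves within $N$ steps, for all $x$ at once, except with probability $e^{-\kappa\log^2L}$. At negligible cost we may replace $U_N$ and $V_N$ by independent variables $U$ and $V$ for which $\Pr(U\ge x)$ is the probability of leaving at the top. We obtain
$$\mathcal I=L-\mathbb EU+O_1(\log^5L),\qquad \mathcal Q=\mathbb E\min\{V,L-U\}+O_1(\log^5L). \tag{S10}$$

**Evaluation.** If $p=p_*$, optional stopping gives $\Pr(U\ge x)=1-x/L+O(1/L)$ uniformly in $x$. Integrating gives Eq. (5).

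In general, the walk $S_{\lfloor tL^2/\sigma^2\rfloor}/L$ converges to Brownian motion with unit variance and drift $z/2$. Its exit probabilities give
$$\Pr(U\ge uL)\to\frac{e^z-e^{zu}}{e^z-1},\qquad 0<u<1.$$
By bounded convergence, $1-\mathbb EU/L\to1/z-1/(e^z-1)$, and
$$\frac{\mathbb E\min\{V,L-U\}}L\to\int_0^1\frac{(e^z-e^{zu})(e^{z(1-u)}-1)}{(e^z-1)^2}\,du=\frac{\sinh z-z}{z(\cosh z-1)}.$$
This proves Eq. (4). ∎

## Unbiased Inputs at Threshold

We prove Theorem 3. Now $\xi_t=0$. Take $r=\lceil4\log_mn\rceil$ and $N_1=\lfloor\sqrt n/L\rfloor$. For horizons up to $N_1$ we have $\Gamma=r$ and $K=1+O(1/L)$, and a trajectory fails to be good with probability $O(L^{-2})$.

Define
$$\gamma_t=H[Y_{0:t}\mid X_0,Y'_{0:t}]=tc-H[Y'_{0:t}\mid X_0],$$
which is nondecreasing in $t$. Define $\gamma^-_t$ in the same way with $X_t$ in place of $X_0$. Reversing every edge preserves the ensemble and exchanges $\gamma_t$ with $\gamma^-_t$, so the two have the same law. With $\ell=c-h'$, Eq. (S4) gives $t\ell\le\gamma_t$.

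Let $\mathcal P_t$ be the set of simple paths of length $t$ that start at $X_0$ and have output $Y'_{0:t}$. Its size is $\nu_t=nm^tW_{10}$. Counting switches gives
$$nm^t\mathcal Z_{10}\le\sum_{j\ge0}(t+1)^{2j+1}n^{-j}\le2(t+1).$$
By Lemma 2,
$$\mathbb E[\nu_t;G_t]\le3(t+1),\qquad t\le N_1. \tag{S11}$$

**Upper bound on the ambiguity.** We show that
$$\mathbb E(\gamma_N-\log N)^+=O(1),\qquad 1\le N\le N_1. \tag{S12}$$

Cut the trajectory into simple pieces. Extend each piece until the next step would revisit one of its states. Call that step a *break*, and start a new piece at the state it reaches. Every break closes a loop $X_u,\dots,X_t=X_u$ whose first $t-u$ states are distinct. By stationarity, a given pair $(u,t)$ forms such a loop with probability at most $1/n'$. The number $\beta$ of breaks thus has mean $O(L^{-2})$.

Call a trajectory *tame* if each of its simple subpaths shares its initial state and output with at most $n^4$ simple paths. Equations (S6) and (S11), Markov's inequality, and a union bound over subpaths show that tameness fails with probability $O(n^{-2})$.

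Given $X_0$ and $Y'_{0:N}$, describe the input by a two-bit flag and one of the following:

- if the trajectory is good, its index in $\mathcal P_N$;
- if it is tame but not good, the times and inputs of the breaks and the index of each piece, using $O(L)(\beta+1)$ bits;
- otherwise, the input itself, using $O(N)$ bits.

The last two cases contribute $o(1)$ on average. The first contributes at most $\log(1+\mathbb E_\omega[\nu_N;G_N])$ to the entropy. Equation (S11) and Jensen's inequality now give Eq. (S12).

Applying Eq. (S12) at $N_1$ gives $\mathbb E\ell=O(L/N_1)$. From here on take $N=\lfloor N_1/L\rfloor$, so that
$$\mathbb E[N\ell]=O(1),\qquad \log N=\tfrac12L-O(\log L). \tag{S13}$$

**The current state is usually unexplored.** Let $\mathcal V_t$ be the set of endpoints of paths in $\mathcal P_0,\dots,\mathcal P_{t-1}$. Put $F_t=G_t\cap\{X_t\notin\mathcal V_t\}$. We claim that
$$\Pr(F_t)=1-O(1/L),\qquad t\le N. \tag{S14}$$

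Condition on a good trajectory of length $t$. For $v<t$, count the paths in $\mathcal P_v$ that end at $X_t$, using the plans of Lemma 2. There are none for $v=0$. For $v\ge1$, such a path ends with a shifted run of length $j$, where $0\le j<r$. That run is preceded by a free step with prescribed target $X_{t-j}$.

Summed over plans, the first $v-j$ steps contribute at most $3(t+1)$ to the expected count, exactly as in Eq. (S11). The prescribed target contributes a further factor $1/n'$, and the final run is forced. Summing over $j$ and $v$ gives $O(rN^2/n)$, which proves Eq. (S14).

**Lower bound on the ambiguity.** Let $D_t$ indicate that $X_0,\dots,X_t$ are distinct, and let $\mathcal O_t=(X_0,Y'_{0:t},D_0,\dots,D_t)$. The chain rule gives
$$\gamma_N\ge\sum_{t<N}\big(c-H[Y'_t\mid\mathcal O_t]\big)-H[D_1,\dots,D_N]. \tag{S15}$$
The last entropy is at most $1+\Pr_\omega(D_N=0)\log N$, which has bounded mean.

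When $D_t=1$, the posterior law of the path given $\mathcal O_t$ is uniform on $\mathcal P_t$. Let $\pi_t(x)$ be the fraction of these paths that end at $x$. Then
$$\Pr{}_\omega(Y'_t=1\mid\mathcal O_t)-\frac1m=\sum_x\pi_t(x)\eta(x),\qquad \eta(x)=\frac{\#\{y:\lambda(x,y)=1\}-1}m.$$

Fix the observation and the permutations. Expose the labels of all edges leaving $\mathcal V_t$, in the order in which their states are reached. These labels determine $\mathcal P_t$ and the likelihood $\nu_t/(nm^t)$ of the observation. The other labels therefore remain independent and uniform. In particular, the $\eta(x)$ with $x\notin\mathcal V_t$ are independent and centered, with variance $(m-1)/m^3$.

Pinsker's inequality now gives
$$\mathbb E\big(c-H[Y'_t\mid\mathcal O_t]\big)\ge\kappa\,\mathbb E\Big[\sum_{x\notin\mathcal V_t}\pi_t(x)^2;\,D_t=1\Big]\ge\kappa\,\mathbb E[\nu_t^{-1};F_t].$$
The second inequality holds because $X_t$ has posterior law $\pi_t$ and $\pi_t(X_t)\ge1/\nu_t$.

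Let $g=\mathbb E\gamma_N$, which is $O(L)$ by Eq. (S12). We have
$$\mathbb E[\log\nu_t;F_t]\le\mathbb EH[Y_{0:t}\mid\mathcal O_t]\le g.$$
Jensen's inequality and Eq. (S14) then give
$$\mathbb E[\nu_t^{-1};F_t]\ge\Pr(F_t)\,2^{-g/\Pr(F_t)}\ge\kappa2^{-g}.$$
Equation (S15) yields $g\ge\kappa N2^{-g}-O(1)$, and hence $g\ge\log N-O(\log L)$. Combining this with Eqs. (S12) and (S13),
$$\gamma_N=\tfrac12L+O_1(\log L),\qquad \gamma^-_N=\tfrac12L+O_1(\log L).$$

**Conclusion.** By definition, $H_{10}=L+Nc-\gamma_N$ and $H_{01}=L+Nc-\gamma^-_N$. Equation (S4) gives $H_{00}\ge Nc-N\ell$ and $H_{11}\ge L+Nc-N\ell$ at every horizon. Substituting in Eqs. (S1) and (S2),
$$\gamma^-_N-N\ell\le\mathcal I\le L-\gamma_N+N\ell,\qquad 0\le\mathbf E'\le L-\gamma_N-\gamma^-_N+2N\ell.$$
With Eq. (S13), this proves Eq. (7). ∎

## Optimality among Implementations

We prove Theorem 4. Call two states equivalent if they produce the same output on every input word. Each $\tau_y$ preserves this relation.

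Dixon's theorem [17] states that two independent uniform permutations generate a group containing the alternating group with probability tending to one. Such a group is primitive, so the relation is either equality or the universal relation. The latter requires $\lambda(x,y)$ not to depend on $x$, which has probability $m^{-k(n-1)}$. With probability tending to one, then, distinct states are inequivalent. Fix such a ratchet.

Two runs that start from distinct states and read the same input remain in distinct states. Every pair of distinct states is separated by some input word, and all words have positive probability. So the probability that any two such runs have the same output for $N$ steps tends to zero as $N\to\infty$.

Apply this to the windows $[0,N)$ and $[-N,0)$. It shows that $X_0$ is almost surely a function of the joint future $(\overrightarrow Y,\overrightarrow Y')$, and also a function of the joint past $(\overleftarrow Y,\overleftarrow Y')$.

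Now take another implementation with the same joint law, and let $\widetilde X_0$ be its state. The two functions above still agree almost surely, so they define $X_0$ on its probability space. The input is IID and the implementation is nonanticipatory, so the joint past and joint future are independent given $\widetilde X_0$. Thus $X_0$ is conditionally independent of itself given $\widetilde X_0$, which means it is a function of $\widetilde X_0$. The data processing inequality gives
$$I[\widetilde X_0;\overleftarrow Y']\ge I[X_0;\overleftarrow Y'].$$
Both implementations have the same $\mathbf E'$, so the same comparison holds for $\mathcal Q$. ∎
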